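# The Kernel Probability Flow Sampler Is Minimax Optimal up to Smoothness Three, and No Further

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Li (2025) proved that Euler steps of the probability flow ODE, driven by a thresholded Gaussian kernel score estimate, sample from a subgaussian $\beta$-Hölder density at the minimax total variation rate when $\beta\le2$. We determine how far this sampler can be pushed by tuning its step sizes and bandwidths. Up to logarithmic factors, the best worst-case risk over a broad class of schedules is $n^{-\beta_*/(2\beta_*+d)}$ with $\beta_*=\min\{\beta,3\}$. One extra step extends optimality to $\beta=3$, and no schedule in the class goes further, even on analytic targets. The obstruction is a double zero of the density. For densities comparable to a Gaussian, and bandwidths above the spacing of the data, the threshold is exactly six. In that bandwidth range we also show that a budget of $K$ steps costs exactly an additional $1/K$.

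## 1 Introduction

A diffusion model turns noise into a sample by following estimated scores of Gaussian smoothings of the target. The probability flow ODE (Song et al., 2021) does this deterministically. The basic score estimate is the score of the Gaussian kernel density estimator, which is the exact minimizer of the empirical denoising loss. Following it down to zero noise returns the training data, so the sampler has to be regularized.

**Known guarantees and where they stop.** Cai and Li (2025) threshold the kernel score and query it at a noise level shifted upward by a constant $\tau$. For subgaussian $\beta$-Hölder targets with $\beta\le2$, they obtain the minimax rate $n^{-\beta/(2\beta+d)}$ up to logarithms, with no lower bound on the density. They attribute the restriction on $\beta$ to the nonnegativity of the Gaussian kernel and propose replacing the kernel.

The classical barrier for nonnegative kernels does not settle the matter. The output law depends nonlinearly on the kernel estimates, and each step has its own step size and bandwidth, which could be used to cancel bias. This leaves a question:

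> *For which smoothness can this sampler be tuned to be minimax optimal?*

### 1.1 This paper

We prove matching upper and lower bounds in every fixed dimension. The largest smoothness at which the sampler can be minimax optimal is as follows.

| Targets | Bandwidth at least the nominal noise level | Bandwidth may be smaller by a constant factor |
|---|---|---|
| Hölder and subgaussian (the class of Cai and Li) | 3 | 3 |
| Hölder and comparable to a Gaussian | 4 | 6 |

The second row concerns bandwidths above the spacing of the data. All lower bounds apply to the actual risk of the discretized, data-driven sampler and are uniform over schedules. They are limits of this algorithm, not information-theoretic limits.

### 1.2 Other related work

**Statistical rates.** For stochastic samplers, all smoothness levels are covered when the density is bounded below on a cube (Oko et al., 2023; Dou et al., 2024; Gao and Jiao, 2026). Without a lower bound, the guarantees of Zhang et al. (2024) and Gao and Jiao (2026) stop at $\beta=2$, as do those of Cai and Li.

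**Bias reduction.** Moving points along the score to remove smoothing bias is an old idea. It appears as data sharpening (Choi and Hall, 1999; Hall and Minnotte, 2002), half-denoising (Hyvärinen, 2025; Beyler and Bach, 2025) and score-debiased density estimation (Epstein et al., 2025). Liang (2025) reaches sixth-order accuracy using derivatives of the score. Our extra step is the half-denoising step. What we add is its total variation analysis for densities that may vanish, and the lower bounds over all schedules.

**Techniques.** The barrier at six was suggested by the order barrier for splitting methods with positive coefficients (Sheng, 1989; Suzuki, 1991), although we do not use those theorems. Tracking densities along trajectories follows Li et al. (2024). Lemma 2 uses an argument of Jiang and Zhang (2009), and Lemma 4 starts from an inequality of Glaeser (1963) type.

### 1.3 Notation and organization

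Let $\varphi_t$ be the density of $\mathcal N(0,tI_d)$ and put $\mathsf{rate}(\beta)=n^{-\beta/(2\beta+d)}$. The symbols $\lesssim$ and $O$ hide constants. The symbols $\lessapprox$, $\widetilde O$ and $\approx$ also hide powers of $\log n$. Hidden quantities may depend on the fixed parameters $d,\beta,L,\sigma,A,\epsilon_0,\psi$ introduced below, but never on the schedule. Throughout, $n$ is sufficiently large.

Section 2 sets up the problem, Section 3 states the results, and Section 4 derives them from four propositions. The appendices prove the propositions and lemmas.

## 2 Problem formulation

### 2.1 Preliminaries

**Score estimator.** Let $X_1,\dots,X_n$ be i.i.d. with density $p$. Write $p_t=p*\varphi_t$ and $s_t=\nabla\log p_t$. The estimator of Cai and Li is
$$
\hat s_t=\psi(\hat p_t/\eta_t)\,\nabla\log\hat p_t,\qquad \hat p_t(x)=\frac1n\sum_{i=1}^n\varphi_t(x-X_i),\qquad \eta_t=\frac{\log n}{n(2\pi t)^{d/2}}.
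$$
Here $\psi$ is smooth and nondecreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. We write $e_t=\hat s_t-s_t$.

**Sampler.** A *schedule* is a nonrandom choice of noise levels $0=u_0<\dots<u_K$, bandwidths $t_1,\dots,t_K$ and an initial variance $V$. It may depend on $n$ and on the class of targets. With $a_k=(u_k-u_{k-1})/2$, the sampler is
$$
Y_K\sim\mathcal N(0,VI_d),\qquad Y_{k-1}=\Phi_k(Y_k):=Y_k+a_k\hat s_{t_k}(Y_k). \tag{1}
$$
Let $\hat\rho_k$ be the density of $Y_k$ given the data, and define $\mathsf{Risk}(p)=\mathbb E\,\mathsf{TV}(\hat\rho_0,p)$.

Dividing the $k$th iterate of Cai and Li by $\sqrt{\bar\alpha_k}$ gives (1) with $u_k=(1-\bar\alpha_k)/\bar\alpha_k$, $t_k=u_k+\tau$ and $V=1+u_K$. They stop at $k=1$, which amounts to subtracting $u_1$ from every noise level.

### 2.2 Assumptions

**Targets.** The norm $\|\cdot\|_{C^\beta}$ controls all derivatives of order less than $\beta$ and the Hölder seminorm of the highest ones. Fix sufficiently large $L$ and $\sigma$.

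- $\mathcal P_\beta$ is the class of $\sigma$-subgaussian densities with $\|p\|_{C^\beta}\le L$. Up to the value of $L$, it is the class of Cai and Li.
- $\mathcal Q_\beta$ is the class of densities $p=f\varphi_1$ with $f\ge1/L$ and $\|f\|_{C^\beta}\le L$. It lies in $\mathcal P_\beta$ for larger constants.

Both classes contain all small mean-zero $C^\beta$ perturbations of $\varphi_1$ supported in a unit cube. The classical minimax bound therefore applies: over either class, every estimator has worst-case expected total variation error $\gtrsim\mathsf{rate}(\beta)$ (Devroye and Györfi, 1985; Tsybakov, 2009).

**Schedules.** Fix $A\ge2$, as large as desired. A schedule is *admissible* if $V\ge(1+u_K)/2$ and
$$
n^{-A}\le t_1\le\dots\le t_K\le n^A,\qquad t_k\ge\max\{u_k/A,\ u_k-\tfrac14,\ u_k-u_{k-1}\}. \tag{2}
$$
There is no restriction on $K$. The last condition relaxes $t_k\ge u_k$, the inequality through which Cai and Li verify the semidefiniteness hypothesis of their convergence theorem. Their schedule is admissible for large $A$ whenever $K$ is polynomial in $n$.

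An admissible schedule is *regular* if also $t_1\ge n^{-2/d+\epsilon_0}$, for a fixed and sufficiently small $\epsilon_0>0$. This says that every kernel is polynomially wider than the spacing $n^{-1/d}$ of the data.

## 3 Results

### 3.1 Algorithm

The upper bounds use three schedules with parameters $\tau$ and $\delta$. Each starts at a level $T\in[n,2n]$ with $V=1+T$. It then descends a geometric grid of ratio $1+\delta$, querying the score at the current level. We call this the *main phase*. The three endings are:

- **Early stop.** Stop at level $\tau$. In the notation of (1), $u_k=t_k-\tau$.
- **Long step.** From level $\tau$, take one step to $0$ with bandwidth $\tau$, that is, $Y\mapsto Y+\frac\tau2\hat s_\tau(Y)$.
- **Frozen midpoint.** From level $2\tau$, take $\lceil1/\delta\rceil$ equal steps to $0$, all with bandwidth $\tau$.

Each has $O(\delta^{-1}\log n)$ steps and is regular for the values of $\tau$ used below. The first two satisfy $t_k\ge u_k$.

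### 3.2 Theoretical guarantees

**Theorem 1.** For every $d\ge1$ and $\beta>0$,
$$
\inf_{\text{admissible schedules}}\ \sup_{p\in\mathcal P_\beta}\mathsf{Risk}(p)\ \approx\ \mathsf{rate}(\beta\wedge3).
$$
Moreover, with $r=n^{-1/(6+d)}$, every admissible schedule has risk $\gtrapprox n^{-3/(6+d)}$ on at least one of the two targets
$$
\varphi_1\qquad\text{and}\qquad p^\dagger(x)=\frac{x_1^2+6r^2}{1+6r^2}\,\varphi_1(x).
$$

**Theorem 2.** For every $d\ge1$ and $\beta>0$, uniformly in $K\ge1$,
$$
\inf_{\substack{\text{regular schedules}\\ \text{with at most }K\text{ steps}}}\ \sup_{p\in\mathcal C}\mathsf{Risk}(p)\ \approx\ \mathsf{rate}(\beta\wedge\beta_0)+\frac1K,
$$
where $\beta_0=3$ for $\mathcal C=\mathcal P_\beta$ and $\beta_0=6$ for $\mathcal C=\mathcal Q_\beta$. If schedules must also satisfy $t_k\ge u_k$ for all $k$, the same formula holds with $\beta_0=3$ and $\beta_0=4$, respectively.

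These results have three consequences for the theorem of Cai and Li.

- *The Gaussian kernel suffices beyond $\beta=2$.* Their estimator, unchanged, is minimax optimal for $2<\beta\le3$ once the long step is added.
- *Beyond $\beta=3$, admissible tuning does not suffice.* This includes schedules whose bandwidths fall far below the spacing of the data.
- *Their step count is necessary.* Any regular schedule that attains the minimax rate needs $K\gtrapprox n^{\beta/(2\beta+d)}$.

## 4 Analysis

A kernel of width $h$ fills in a double zero over a slab of width $h$, which has mass $h^3$. Emptying the slab requires narrower kernels, and these pass sampling noise to the output. Balancing $h^3$ against $(nh^d)^{-1/2}$ gives the rate in Theorem 1.

### 4.1 Preparation

**Properties of schedules.** Define
$$
b_k=\frac{a_k}{1+t_k},\quad G_k=\prod_{j\le k}\frac1{1-b_j},\quad g_k=\frac1{G_k},\quad w_k=g_{k-1}-g_k,\quad z_k=\frac{G_k}{1+t_k},\quad v=\frac V{G_K^2}.
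$$
Then $b_k\le1/2$, $w_k=b_kg_{k-1}\le a_k$ and $\sum_kw_k=1-g_K\le1$. With exact scores and target $\varphi_1$, the output would be $\mathcal N(0,vI_d)$.

**Lemma 1.** For an admissible schedule and any $T>0$,
$$
\sum_{t_k\le T}a_k\le\frac{AT}2,\qquad \sum_k\frac{a_k}{t_k}\lesssim\log n,\qquad \sum_{t_k\le T}\frac{a_k}{t_k^{1/2}}\lesssim T^{1/2},\qquad \sum_{t_k\ge T}\frac{a_k}{t_k^{3/2}}\lesssim T^{-1/2}. \tag{3}
$$
Also $G_k^2\le1+\frac43u_k\le\frac43(1+t_k)$ and $v\ge3/8$. If $t_k\ge u_k$ for all $k$, then $z_k\le g_k$ for all $k$.

**Properties of the estimator.**

**Lemma 2.** Let $q=P*\varphi_t$ for a nonzero measure $P$ of mass at most one. Put $D(x)=1-\log\big((2\pi t)^{d/2}q(x)\big)$. For each fixed $j\ge1$,
$$
\|\nabla^jq\|/q+\|\nabla^j\log q\|\lesssim(D/t)^{j/2}.
$$
For every sample and every $x$, the matrix $\nabla\hat s_t(x)$ is symmetric, and
$$
\nabla\hat s_t\succeq-I/t,\qquad \|\nabla^j\hat s_t\|\lessapprox t^{-(j+1)/2}\quad(j=0,1,2). \tag{4}
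$$

**Lemma 3.** Let $p$ be subgaussian and fix $C>0$. With probability at least $1-n^{-10}$, for all $t\in[n^{-A},n^A]$ and $|x|\le n^A$,
$$
t^{j/2}\|\nabla^j(\hat p_t-p_t)(x)\|\lesssim\sqrt{\eta_tp_t(x)}+\eta_t\qquad(j\le3), \tag{5}
$$
$$
t^{(j+1)/2}\|\nabla^je_t(x)\|\lessapprox\big(nt^{d/2}p_t(x)\big)^{-1/2}\qquad(j\le2), \tag{6}
$$
$$
|e_t(x)|\lessapprox n^{-1/2}/t\qquad\text{if }t\ge1\text{ and }|x|\le C\sqrt t. \tag{7}
$$

We call this the *good event*. We also write $\nu(t)=n^{-1/2}(1+t^{-d/4})$.

**Backward trajectories.** By (2) and (4), $\nabla\Phi_k\succeq I/2$. Hence $\Phi_k$ is a diffeomorphism with a $2$-Lipschitz inverse. So is $\Phi_k^\circ=\mathrm{id}+a_ks_{t_k}$.

Given $m$ and $x$, put $y_m=x$. For $k>m$, put $y_k=\Phi_k^{-1}(y_{k-1})$ and $\tilde y_k=(\Phi_k^\circ)^{-1}(y_{k-1})$. Then
$$
\log\hat\rho_m(x)=\log\varphi_V(y_K)-\sum_{k>m}\log\det\nabla\Phi_k(y_k),\qquad |y_k-\tilde y_k|\le2a_k|e_{t_k}(\tilde y_k)|. \tag{8}
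$$
By (3) and (4), the steps with $t_k\le\ell^2$ together move any point by $\widetilde O(\ell)$.

### 4.2 Step 1: Achievability

**Proposition 1.** Let $\tau=n^{-2/(2\beta+d)}$ and $n^{-1/2}\le\delta\le(\log n)^{-C}$, with $C$ large. Then $\mathsf{Risk}(p)\lessapprox\mathsf{rate}(\beta)+\delta$ in each of these cases:

1. early stop, for $p\in\mathcal P_\beta$ with $\beta\le2$;
2. long step, for $p\in\mathcal P_\beta$ with $2<\beta\le3$, or $p\in\mathcal Q_\beta$ with $3<\beta\le4$;
3. frozen midpoint, for $p\in\mathcal Q_\beta$ with $4<\beta\le6$.

### 4.3 Step 2: Sampling noise survives later steps

We measure the use of kernels of width about $h$ by $\Lambda(h)=\sum_{h^2\le t_k<4h^2}a_k/t_k$.

**Proposition 2.** Fix $c>0$, and let $n^{-1/d+c}\le\ell\le h\le H/2$ and $H\le n^{-c}$. Consider an admissible schedule, and assume that $t_1\ge\ell^2$ or $\ell\le n^{-c}h$. Put
$$
\kappa=\sum_{\ell^2\le t_k<H^2}\frac{a_k}{t_k}\nu(t_k),\qquad \mathcal E=\nu(H^2)+\kappa\big(H+\nu(\ell^2)\big).
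$$
Then
$$
\Lambda(h)\nu(h^2)\lessapprox\mathsf{Risk}(\varphi_1)+\mathcal E+\mathbf 1\{t_1<\ell^2\}\,\frac\ell h\,\nu(h^2). \tag{9}
$$
If $t_1\ge\ell^2$, then also $|v-1|\wedge1\lessapprox\mathsf{Risk}(\varphi_1)+\kappa+\nu(H^2)$.

The steps with $t_k<\ell^2$ may be strongly nonlinear in the data. The proof uses a test function on which they have negligible effect in expectation.

### 4.4 Step 3: A zero requires small bandwidths

**Proposition 3.** Let $r=n^{-1/(6+d)}$ and $M=(\log n)^C$, with $C$ large. If an admissible schedule satisfies
$$
\sum_{t_k\le M^2r^2}a_k\le r^2/M^4, \tag{10}
$$
then $\mathsf{Risk}(p^\dagger)\gtrsim r^3$.

### 4.5 Step 4: Order conditions

Let $p^{\epsilon,\omega}(x)=(1+\epsilon\sin\omega x_1)\varphi_1(x)$ for $|\epsilon|,|\omega|\le1/10$. These targets belong to both classes. Define
$$
S_1=\sum_kw_kz_kg_k,\qquad S_2=\sum_kw_kz_k^2.
$$

**Proposition 4.** Suppose a regular schedule has risk at most $R$ on every $p^{\epsilon,\omega}$, where $R\ge\mathsf{rate}(\beta)$. Then
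$$
\sum_k\frac{a_k}{t_k}\nu(t_k)\lessapprox R,\qquad g_K+\big|S_1-\tfrac13\big|+\big|S_2-\tfrac13\big|\lessapprox R. \tag{11}
$$

### 4.6 Proof of Theorems 1 and 2

**Upper bounds.** The classes are nested in $\beta$ up to constants. Apply Proposition 1 at smoothness $\beta\wedge\beta_0$ with $\delta=\max\{n^{-1/2},C'K^{-1}\log n\}$. If this $\delta$ exceeds $(\log n)^{-C}$, the claimed bound is trivial. For Theorem 1, take $\delta=n^{-1/2}$.

**Lower bound in Theorem 1.** The term $\mathsf{rate}(\beta)$ is classical, so it remains to prove the claim about the two targets. If (10) holds, Proposition 3 gives it.

Suppose (10) fails. By (3), the steps with $t_k\le r^2/(AM^4)$ contribute at most $r^2/(2M^4)$ to the sum. Hence
$$
\sum_{r^2/(AM^4)<t_k\le M^2r^2}\frac{a_k}{t_k}\ge\frac1{2M^6}.
$$
So some $h\approx r$ has $\Lambda(h)\gtrapprox1$.

Apply Proposition 2 with $\ell=n^{-c}h$ and $H=n^ch$. We have $\nu(H^2)\lesssim n^{-cd/2}\nu(h^2)$ and $\kappa\lessapprox\nu(\ell^2)\lesssim n^{cd/2}\nu(h^2)$. For small $c$, the last two terms of (9) are therefore smaller than $\nu(h^2)$ by a power of $n$. Thus $\mathsf{Risk}(\varphi_1)\gtrapprox\nu(h^2)\approx r^3$.

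**Lower bounds in Theorem 2.** Let $R$ be the larger of the worst-case risk and $\mathsf{rate}(\beta)$. By the classical bound, $R$ is within a constant factor of the worst-case risk.

Since $g_{k-1}=g_k+w_k$, telescoping gives
$$
\tfrac13=\tfrac13g_K^3+\sum_k\big(w_kg_k^2+g_kw_k^2+\tfrac13w_k^3\big). \tag{12}
$$
Combining this with (11) yields the key inequality
$$
\sum_kw_k(g_k-z_k)^2+\sum_kg_kw_k^2\ \le\ S_2-2S_1+\tfrac13\ \lessapprox\ R. \tag{13}
$$
Every term on the left is nonnegative, so no choice of schedule can make them cancel.

*The term $1/K$.* If $g_K>1/2$, then $R\gtrapprox1$ by (11). Otherwise the steps with $g_{k-1}>1/2$ have total weight $\sum w_k\ge1/2$, and each has $g_k>1/4$. Cauchy–Schwarz gives $\sum_kg_kw_k^2\ge1/(16K)$, so $R\gtrapprox1/K$.

*Saturation at six and four.* Let $\beta>\beta_0\in\{4,6\}$ and $\tau=n^{-2/(2\beta_0+d)}$. Then $\nu(\tau)\ge\tau^{\beta_0/2}=\mathsf{rate}(\beta_0)$. Suppose that $R\le\tau^{\beta_0/2}(\log n)^{-C}$, with $C$ large. By (11) and (13),
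$$
\sum_{t_k\le\tau}w_k\le\frac\tau{\nu(\tau)}\sum_k\frac{a_k}{t_k}\nu(t_k)=o(\tau),\qquad \sum_kg_kw_k^2=o(\tau^2),\qquad g_K=o(1).
$$
The steps with $g_{k-1}>1-\tau/8$ have total weight at least $\tau/8$. Each has $w_k=o(\tau)$, and hence $g_k\ge1-\tau/4$. Those among them with $t_k>\tau$ have total weight at least $\tau/10$ and satisfy
$$
g_k-z_k=g_k-\frac1{g_k(1+t_k)}\ge\frac\tau3 .
$$
Now (13) gives $R\gtrapprox\tau^3$, a contradiction when $\beta_0=6$.

If $t_k\ge u_k$ for all $k$, then every $g_k-z_k$ is nonnegative. By (12) and (11),
$$
\tau^2\lesssim\sum_kw_kg_k(g_k-z_k)\le\tfrac13-S_1\lessapprox R,
$$
a contradiction when $\beta_0=4$. The case $\beta_0=3$ follows from Theorem 1. $\square$

## 5 Discussion

For this sampler, the limit on smoothness comes from the zeros of the target, and is higher than the classical limit for nonnegative kernels. Excluding zeros raises it from three to six. The remaining obstruction, inequality (13), comes from the positivity of the step sizes.

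Our lower bounds do not cover higher-order kernels, signed combinations of scores, injected noise or data-dependent schedules. We have not determined the logarithmic factors, nor whether Theorem 2 holds without regularity.

## A Proof of propositions

### A.1 Analysis for achievability (proof of Proposition 1)

Work on the good event. Put $h=\sqrt\tau$, so that $(nh^d)^{-1/2}=h^\beta=\mathsf{rate}(\beta)$. For a diffeomorphism $\Phi$ with positive Jacobian determinant and densities $q,q'$,
$$
\mathsf{TV}(\Phi_\#q,q')=\int\big(q-(q'\circ\Phi)\det\nabla\Phi\big)_+ . \tag{14}
$$
The integrand is at most $q$ times the absolute logarithm of the ratio of its two terms. Pushforwards do not increase total variation, so the errors of successive steps add.

**Main phase.** The initialization error is $O(n^{-1/2})$. Consider a step $\Phi$ from level $t$ to level $t-2a$, where $2a\le\delta t$. Let
$$
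\Omega_t=\big\{|x|\le C\sqrt{(1+t)\log n},\ \ t^{d/2}p_t(x)\ge n^{-5}\big\}.
$$
Its complement has $p_t$-mass $\widetilde O(n^{-4})$.

Write $\mathcal L_u=\log p_u$, so that $\partial_u\mathcal L_u=\frac12(\Delta\mathcal L_u+|\nabla\mathcal L_u|^2)$. By Lemma 2, its first two derivatives in the variables $(u/t,x/\sqrt t)$ are $\widetilde O(1)$ as long as $u\asymp t$ and $u^{d/2}p_u(x)\ge n^{-6}$. For $x\in\Omega_t$, the segment from $(t,x)$ to $(t-2a,\Phi(x))$ has length $\widetilde O(\delta)$ in these variables. By continuity, the derivative bounds therefore hold along the whole segment. Taylor's formula gives
$$
\log\frac{p_{t-2a}(\Phi(x))\det\nabla\Phi(x)}{p_t(x)}=a(\operatorname{div}e_t+s_t\cdot e_t)(x)+\widetilde O(\delta^2).
$$
By (6) and $\int_{\Omega_t}\sqrt{p_t}\lessapprox(1+t)^{d/4}$, the step contributes $\widetilde O(\delta\nu(t)+\delta^2)$. The main phase thus has total error $\widetilde O(h^\beta+\delta)$.

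**Early stop.** For $\beta\le2$ we have $\|p_\tau-p\|_\infty\lesssim h^\beta$. Subgaussian tails then give $\mathsf{TV}(p_\tau,p)\lessapprox h^\beta$.

**Long step.** Let $q=p_\tau$ and $\Phi=\mathrm{id}+\frac\tau2\hat s_\tau$. Since $q-p=\frac12\int_0^\tau\Delta p_u\,du$ and $2<\beta\le4$, we have $p=q-\frac\tau2\Delta q+O(h^\beta)$ uniformly. Define
$$
\Omega=\{|x|\le C\sqrt{\log n},\ q\ge h^\beta\},\qquad \mu=\tau\Big(\frac{\|\nabla^2q\|}q+\frac{|\nabla q|^2}{q^2}\Big),\qquad \varepsilon=\frac{h^\beta}{\sqrt q}.
$$
The complement of $\Omega$ has $q$-mass $\widetilde O(h^\beta)$, and $\varepsilon\le h^{\beta/2}$ on $\Omega$. At a point $x\in\Omega$ with $\mu\le1$, (6) gives
$$
y:=\Phi(x)-x=\frac\tau2\frac{\nabla q}q+\widetilde O(h\varepsilon),\qquad \det\nabla\Phi=1+\frac\tau2\Big(\frac{\Delta q}q-\frac{|\nabla q|^2}{q^2}\Big)+\widetilde O(\mu^2+\varepsilon).
$$
Taylor's formula at $x$ gives
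$$
p(x+y)=q+\nabla q\cdot y+\tfrac12y^\top\nabla^2q\,y-\tfrac\tau2\Delta q+O\big(h^\beta+(|y|^2+\tau)|y|^{(\beta-2)\wedge1}\big).
$$
The remainder is $\widetilde O(h^\beta)$. For $\beta\le3$ this follows from $|y|\lesssim h$. For $p\in\mathcal Q_\beta$ with $3<\beta\le4$ it follows from $|y|\lessapprox h^2$, a consequence of (15) below.

The first-order terms cancel when the two expansions are multiplied, leaving
$$
|p(\Phi(x))\det\nabla\Phi(x)-q(x)|\lessapprox q\mu^2+h^\beta .
$$
Where $\mu>1$, we bound the integrand of (14) by $q$. Hence
$$
\mathsf{TV}(\Phi_\#q,p)\lessapprox h^\beta+\int_\Omega q\min\{1,\mu^2\}.
$$
For $p\in\mathcal Q_\beta$, (15) gives $\mu\lessapprox\tau$, which suffices. For $p\in\mathcal P_\beta$, use $\min\{1,\mu^2\}\le\mu^{\beta/2}$ and the following lemma.

**Lemma 4.** Let $2<\beta\le3$, $q\ge0$ and $\|q\|_{C^\beta}\lesssim1$. Then
$$
\int_{|x|\le C\sqrt{\log n},\ q\ge1/n}q\Big(\frac{\|\nabla^2q\|}q+\frac{|\nabla q|^2}{q^2}\Big)^{\beta/2}\lessapprox1 .
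$$

**Frozen midpoint.** For $p=f\varphi_1\in\mathcal Q_\beta$,
$$
p_u(x)=\varphi_{1+u}(x)\,(f*\varphi_{u/(1+u)})\big(x/(1+u)\big).
$$
The map $j\mapsto(j-\beta)_+$ is superadditive. The chain rule therefore gives
$$
\|\nabla^j\mathcal L_u(x)\|\lessapprox u^{-(j-\beta)_+/2}\qquad(1\le j\le6,\ 0<u\le1,\ |x|\lesssim\sqrt{\log n}). \tag{15}
$$
We may restrict to starting points $x$ with $\varphi_1(x)\ge h^\beta$, since the others have $p_{2\tau}$-mass $\widetilde O(h^\beta)$.

First consider the exact flow $x'(u)=-\frac12s_\tau(x(u))$ with $x(2\tau)=x$, and put $\Psi^\circ(x)=x(0)$. Liouville's formula and the heat equation give
$$
\log\frac{p(\Psi^\circ(x))\det\nabla\Psi^\circ(x)}{p_{2\tau}(x)}=\frac12\int_0^{2\tau}J(u)\,du,
$$
$$
J(u)=\big[\Delta(\mathcal L_\tau-\mathcal L_u)+\nabla\mathcal L_u\cdot\nabla(\mathcal L_\tau-\mathcal L_u)\big](x(u)).
$$
The function $J$ is a sum of products of spatial derivatives of $\mathcal L_u$ and $\mathcal L_\tau$, of total order two. Each differentiation in $u$ raises the total order by two. By (15) and superadditivity, $|J''(u)|\lessapprox u^{-(6-\beta)/2}$. Since $J(\tau)=0$,
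$$
\int_0^{2\tau}J=\frac12\int_0^{2\tau}\min\{u,2\tau-u\}^2J''(u)\,du=\widetilde O(h^\beta).
$$

Now consider the actual iterates. They stay within $\widetilde O(h)$ of $x$, where $p_\tau\asymp\varphi_1(x)$. With $\varepsilon=h^\beta/\sqrt{\varphi_1(x)}$, (6) gives $|e_\tau|\lessapprox\varepsilon/h$ and $\|\nabla e_\tau\|\lessapprox\varepsilon/\tau$ there. By (15), $s_\tau$ and its first two derivatives are $\widetilde O(1)$.

The discrete Grönwall inequality keeps the iterates within $\widetilde O(h\varepsilon+\tau\delta)$ of the exact flow. Replacing $\Psi^\circ$ by the actual map thus changes both $\log p(\Psi^\circ(x))$ and the log-determinant by $\widetilde O(\varepsilon+\delta)$. Integrating against $p_{2\tau}$ in (14) gives $\widetilde O(h^\beta+\delta)$. $\square$

### A.2 Analysis for sampling noise (proof of Proposition 2)

Here $p=\varphi_1$. Let $m$ be the number of steps with $t_k<\ell^2$, and let $\mathcal I=\{k:\ell^2\le t_k<H^2\}$. Note that $\kappa\lessapprox\nu(\ell^2)\lesssim n^{-cd/2}$.

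**Step 1: Linearizing $\hat\rho_m$.** Define
$$
\rho^\circ=\varphi_{vG_m^2},\qquad \xi(x)=-\sum_{k\in\mathcal I}a_k\frac{\Delta(\hat p_{t_k}-p_{t_k})(x)}{p_{t_k}(x)} .
$$
We claim that on the good event, for $|x|\le2$,
$$
\hat\rho_m(x)=\rho^\circ(x)\big(1+\xi(x)+\widetilde O(\mathcal E)\big),\qquad |\xi(x)|\lessapprox\kappa. \tag{16}
$$

The bound on $\xi$ follows from (5). For $|y|\le4\sqrt{1+t}$, (6) reads $\|\nabla^je_t(y)\|\lessapprox t^{-(j+1)/2}\nu(t)$. Since $s_t(y)=-y/(1+t)$, we have $g_k\tilde y_k=g_{k-1}y_{k-1}$.

By (8), as long as $|y_{k-1}|\le3G_{k-1}$, step $k$ changes $g_ky_k$ by $\widetilde O(a_k\nu(t_k)/\sqrt{t_k})$ if $t_k\le1$. If $t_k>1$, the change is $\widetilde O(w_kn^{-1/2})$ by (7). Induction gives $|y_k|\le3G_k$ and
$$
|g_ky_k-g_mx|\lessapprox\begin{cases}\sqrt{t_k}\,\kappa,&k\in\mathcal I,\\ H\kappa+\nu(H^2),&\text{all }k>m.\end{cases}
$$
For $k\in\mathcal I$ we have $G_k=1+O(t_k)$, so $|y_k-x|\lessapprox\sqrt{t_k}(H+\kappa)$.

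Next write
$$
\log\det\nabla\Phi_k(y_k)=d\log(1-b_k)+\log\det\Big(I+\frac{a_k\nabla e_{t_k}(y_k)}{1-b_k}\Big).
$$
Over the steps with $t_k\ge H^2$, the last terms sum to $\widetilde O(\nu(H^2))$. For $k\in\mathcal I$, we replace the last term successively by
$$
a_k\operatorname{div}e_{t_k}(y_k),\qquad a_k\operatorname{div}e_{t_k}(x)=a_k\Delta\log\frac{\hat p_{t_k}}{p_{t_k}}(x),\qquad a_k\frac{\Delta(\hat p_{t_k}-p_{t_k})(x)}{p_{t_k}(x)}.
$$
The first replacement expands the determinant, and the second uses the bound on $\nabla^2e_{t_k}$. The third uses (5) and the boundedness of the derivatives of $1/p_{t_k}$. Each costs $\widetilde O\big(\frac{a_k}{t_k}\nu(t_k)(H+\nu(\ell^2))\big)$.

Finally, $\varphi_V(y_K)=g_K^d\varphi_v(g_Ky_K)$, and $\log\varphi_v$ is uniformly Lipschitz on bounded sets because $v\ge3/8$. Substituting in (8) and exponentiating proves (16).

Let $\Psi=\Phi_1\circ\dots\circ\Phi_m$, which moves points by $\widetilde O(\ell)$. If $v$ exceeds a large constant, (16) shows that $\hat\rho_0$ gives the unit ball less than half its true mass. Then $\mathsf{Risk}(\varphi_1)\gtrsim1$ and there is nothing to prove. So assume $v\asymp1$.

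If $m=0$, the assertion about $v$ follows from (16) and $\int_{|x|\le2}|\varphi_v-\varphi_1|\gtrsim|v-1|$.

**Step 2: A test function.** Let $\mathsf k$ be a smooth, radially nonincreasing probability density, supported in the unit ball and *constant on the ball of radius $1/2$*. Put $\mathsf k_h=h^{-d}\mathsf k(\cdot/h)$, and let $\chi$ be the indicator of the unit ball. Define
$$
F_x(z)=\frac{\chi(z)\mathsf k_h(x-z)}{p(z)}-(\chi*\mathsf k_h)(x)\frac{\mathbf 1\{|z|>3\}}{\mathbb P(|X_1|>3)},\qquad \hat F(x)=\frac1n\sum_iF_x(X_i).
$$
Then $\mathbb EF_x(X_1)=0$ for every $x$, and $F_x=0$ for $|x|>1+h$.

Bernstein's inequality and a net give $\|\hat F\|_\infty\lessapprox\nu(h^2)$ with probability $1-n^{-10}$. For every sample, $|\hat F|\lesssim n$, $|\nabla\hat F|\lesssim n^2$, and $|\xi(x)|\lessapprox n$ for $|x|\le2$. The exceptional events therefore contribute $O(n^{-7})$ below, which is absorbed in $\nu(h^2)\mathcal E$.

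We have $\mathbb E\int\hat Fp=0$ and $\int\hat F\hat\rho_0=\int(\hat F\circ\Psi)\hat\rho_m$. Together with (16), this gives
$$
\int_{|x|\le2}\rho^\circ(x)\,\mathbb E\big[\hat F(\Psi(x))(1+\xi(x))\big]dx\lessapprox\nu(h^2)\big(\mathsf{Risk}(\varphi_1)+\mathcal E\big). \tag{17}
$$

**Step 3: The main term.** The variable $\xi(x)$ is the centered empirical mean of
$$
\zeta_x(z)=-\sum_{k\in\mathcal I}a_k\,\Delta\varphi_{t_k}(x-z)/p_{t_k}(x).
$$
For $|x|\le2$ and $|z|>3$, this function is smaller than any power of $1/n$. Hence
$$
\Gamma(y,x):=\mathbb E[F_y(X_1)\zeta_x(X_1)]=\int\chi(z)\mathsf k_h(y-z)\zeta_x(z)\,dz+O(n^{-10}),
$$
and $\mathbb E[\hat F(x)(1+\xi(x))]=\Gamma(x,x)/n$.

For $y=x$ and $|x|\le1-h$, integration by parts turns the integral into
$$
\sum_{k\in\mathcal I}\frac{a_k}{p_{t_k}(x)}\int\nabla\mathsf k_h\cdot\nabla\varphi_{t_k}\ \gtrsim\ \Lambda(h)h^{-d}.
$$
Indeed, every term is nonnegative because both kernels decrease radially. By scaling, the inner integral is $\gtrsim h^{-d-2}$ when $h^2\le t_k<4h^2$.

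On the shell $\big||x|-1\big|\le h$, which has volume $O(h)$, the integral is at most $\|\mathsf k_h\|_2\|\zeta_x\|_2\lesssim n\nu(h^2)\kappa$ in absolute value. Therefore, for a constant $c'>0$,
$$
\int_{|x|\le2}\rho^\circ(x)\,\mathbb E\big[\hat F(x)(1+\xi(x))\big]dx\ge c'\Lambda(h)\nu(h^2)^2-O\big(\nu(h^2)\mathcal E\big). \tag{18}
$$
When $m=0$, (17) and (18) prove (9).

**Step 4: The last $m$ steps.** Suppose $m>0$, so that $\ell\le n^{-c}h$. Fix $|x|\le2$ and let $B$ be the ball of radius $h/4$ about $x$. Let $y$ be the value of $\Psi(x)$ computed after deleting the data outside $B$, keeping the normalization $1/n$ and the thresholds.

The bounds (4) still hold after the deletion, so both trajectories stay within $\widetilde O(\ell)\le h/8$ of $x$. In that region, for $n^{-A}\le t<\ell^2$, the deletion changes $\hat p_t$, $\nabla\hat p_t$, and hence $\hat s_t$, by at most $n^{O(1)}e^{-n^{2c}/200}$. By (3) and (4), the steps amplify errors by at most $\exp(\widetilde O(1))$. Thus $|\Psi(x)-y|\le n^{-20}$.

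Condition on the indices and positions of the $N$ data points in $B$. This fixes $y$. The function $F_y-F_x$ vanishes on $B$, because $\mathsf k$ is constant near the origin. It has mean zero under $p$, and hence also under $p$ conditioned on $B^c$. The remaining points are i.i.d. with this conditional law. Consequently,
$$
\mathbb E\big[(\hat F(y)-\hat F(x))(1+\xi(x))\,\big|\,\text{data in }B\big]=\frac{n-N}{n^2}\cdot\frac{\Gamma(y,x)-\Gamma(x,x)}{\mathbb P(X_1\notin B)} .
$$
Since $\|\zeta_x\|_1\lesssim\log n$ and $\|\nabla\mathsf k_h\|_\infty\lesssim h^{-d-1}$, this is $\widetilde O(\nu(h^2)^2\ell/h)$. The left sides of (17) and (18) differ by at most this order, which proves (9). $\square$

### A.3 Analysis near a zero (proof of Proposition 3)

For $p=p^\dagger$, put $c_t=t(1+t)+6r^2(1+t)^2$. Direct computation gives
$$
p_t(x)=\varphi_{1+t}(x)\frac{x_1^2+c_t}{(1+t)^2(1+6r^2)},\qquad s_t(x)=-\frac x{1+t}+\frac{2x_1}{x_1^2+c_t}\mathbf e_1 .
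$$
Two facts follow:

- $|\Phi_k^\circ(y)_i|\ge(1-b_k)|y_i|$ for every coordinate $i$.
- $\nabla s_t(y)\succeq-I/(1+t)$ whenever $y_1^2\le c_t$.

Work on the good event. Let $m$ be the number of steps with $t_k\le r^2/M^2$. Write $x=(x_1,x')$, omitting $x'$ if $d=1$. Let $Q=\{|x_1|\le r,\ |x'|\le1\}$.

**Step 1: Backward trajectories from $Q$.** For $|y|\le3\sqrt{1+t}$ we have $p_t(y)\gtrsim(t\wedge1)(1+t)^{-d/2}$. Recall that $(nr^d)^{-1/2}=r^3$. For such $y$ and $t>r^2/M^2$, (6) and (7) give
$$
|e_t(y)|\lessapprox r^3/t,\qquad \|\nabla e_t(y)\|\lessapprox r^2/t .
$$
By the first fact and (8), step $k$ increases each of $g_k|y_k|$ and $g_k|y_{k,1}|$ by at most $\widetilde O(r^3a_k/t_k)$. These increments sum to $o(r)$. By induction, for $x\in Q$ and $k>m$,
$$
|y_k|\le2G_k,\qquad y_{k,1}^2\le4r^2G_k^2\le c_{t_k}.
$$
The second fact now gives $\nabla\Phi_k(y_k)\succeq\big(1-b_k-\widetilde O(r^2a_k/t_k)\big)I$. Hence $\|\partial y_k/\partial x\|\le2G_k$.

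**Step 2: The density is flat across $Q$.** Differentiate (8). Using (3), (4), (10) and $G_k\lesssim\sqrt{1+t_k}$, we get, for $x\in Q$,
$$
|\nabla\log\hat\rho_m(x)|\lessapprox\frac1v+\sum_{k>m}\frac{a_kG_k}{t_k^{3/2}}\lessapprox1+\frac{r^2}{M^4}\cdot\frac{M^3}{r^3}+\frac1{Mr}\lesssim\frac1{Mr}.
$$
The powers of $\log n$ hidden in this display do not depend on $C$. For large $C$, therefore, $\hat\rho_m(x_1,x')=(1+o(1))\hat\rho_m(0,x')$ uniformly on $Q$. For the same reason, the last $m$ steps move points by at most a deterministic distance $\iota=\widetilde O(r/M)=o(r)$.

**Step 3: Comparing two slabs.** Let
$$
E_1=\{|x_1|\le\tfrac r8,\ |x'|\le\tfrac12+2\iota\},\qquad E_2=\{|x_1-\tfrac{3r}4|\le\tfrac r8,\ |x'|\le\tfrac12\}.
$$
Shrinking $E_1$ by $\iota$ and enlarging $E_2$ by $\iota$ gives two slabs in $Q$ with the same cross-section and with widths $(1+o(1))r/4$. By Step 2,
$$
\hat\rho_0(E_2)\le(1+o(1))\hat\rho_0(E_1).
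$$
On the other hand, $p(E_1)\asymp r^3$ and
$$
p(E_2)\ge(1-o(1))\frac{(5/8)^2+6}{(1/8)^2+6}\,p(E_1)\ge1.05\,p(E_1).
$$
Hence $\mathsf{TV}(\hat\rho_0,p)\gtrsim r^3$ on the good event. $\square$

### A.4 Analysis for the order conditions (proof of Proposition 4)

Both left sides in (11) are $\widetilde O(1)$, so we may assume $R\le(\log n)^{-C}$ with $C$ large.

**Step 1: The accumulated noise is small.** The family contains $\varphi_1$. Take $\ell=n^{-1/d+c}$ and $H\in[n^{-c}/2,n^{-c}]$ with $H/\ell$ a power of two. Choose $c$ so small that $t_1\ge\ell^2$ and $\nu(H^2)\lesssim\mathsf{rate}(\beta)$.

Summing (9) over $h=\ell,2\ell,\dots,H/2$ gives $\kappa\lessapprox R+\kappa(H+\nu(\ell^2))$. The last factor is polynomially small, so $\kappa\lessapprox R$. The steps with $t_k\ge H^2$ add $\widetilde O(\nu(H^2))$, which proves the first part of (11). Proposition 2 also gives $|v-1|\lessapprox R$.

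**Step 2: Reduction to exact scores.** For the target $p^{\epsilon,\omega}$, put $\lambda_t=e^{-\omega^2t/(2(1+t))}$. Then
$$
p_t(x)=\varphi_{1+t}(x)\Big(1+\epsilon\lambda_t\sin\frac{\omega x_1}{1+t}\Big).
$$
The rescaled iterates $W_k=g_kY_k$ start from $W_K\sim\mathcal N(0,vI_d)$ and satisfy
$$
W_{k-1}=W_k+w_k\Theta_{t_k}(z_kW_{k,1})\mathbf e_1+w_k(1+t_k)e_{t_k}(Y_k),\qquad \Theta_t(y)=\frac{\epsilon\omega\lambda_t\cos\omega y}{1+\epsilon\lambda_t\sin\omega y}.
$$
Let $\hat T$ be the map $W_K\mapsto W_0$. Without the last term, this map would be $(y,y')\mapsto(T(y),y')$ for a nonrandom function $T$. We have $|\Theta_t|,|\Theta_t'|\le1/50$, $z_k\le\sqrt{4/3}$ and $\sum_kw_k\le1$. So $T$ is increasing, uniformly bi-Lipschitz, and within $1/50$ of the identity.

Work on the good event and take $|W_K|\le d+5$. As long as $|W_k|\le d+6$, the last terms of the recursion sum to $\widetilde O(R)$, by (6), (7) and Step 1. Induction and Grönwall's inequality show that the two maps differ by $\widetilde O(R)$ on this ball.

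By Brouwer's theorem, the image of this ball under $\hat T$ covers the ball of radius $d+4$. Since $\hat T$ is injective, no other initial point lands there.

For $y\in\{1,2\}$, the preimage under $\hat T$ of the box $[T(0),T(y)]\times[-1,1]^{d-1}$ therefore differs from $[0,y]\times[-1,1]^{d-1}$ by a set of volume $\widetilde O(R)$. Some sample in the good event has total variation error at most $2R$. Let $\phi$ be the standard normal density on $\mathbb R$. Using $|v-1|\lessapprox R$, we obtain
$$
\mathcal D_y(\epsilon,\omega):=\int_{T(0)}^{T(y)}(1+\epsilon\sin\omega x)\phi(x)\,dx-\int_0^y\phi(x)\,dx=\widetilde O(R), \tag{19}
$$
uniformly over real $|\epsilon|,|\omega|\le1/10$.

**Step 3: Extracting Taylor coefficients.** The bound $|\Theta_t(x)|\le1/50$ also holds for complex $|\epsilon|,|\omega|\le1/10$ and complex $|x|\le4$. By induction along the recursion, $\mathcal D_y$ is holomorphic and bounded by an absolute constant on this bidisc.

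On the bidisc of radius $1/20$, its Taylor polynomial of degree $O(\log n)$ approximates it within $1/n$. Apply Markov's inequality for polynomials in each real variable. By (19), every Taylor coefficient of fixed order is $\widetilde O(R)$.

At $\epsilon=0$ we have $T(y)=y$ and
$$
\partial_\epsilon T(y)=\sum_kw_k\,\omega\lambda_{t_k}\cos(\omega z_ky).
$$
Use $\sum_kw_k=1-g_K$ and $t_k/(1+t_k)=1-z_kg_k$, and note that $-(x^2+2)\phi(x)$ is an antiderivative of $x^3\phi(x)$. The coefficient of $\epsilon\omega$ in $\mathcal D_y$ is then $g_K(\phi(0)-\phi(y))$. The coefficient of $\epsilon\omega^3$ is
$$
\tfrac12\big(\tfrac13-g_K-S_1\big)\big(\phi(0)-\phi(y)\big)-\tfrac12\big(S_2-\tfrac13\big)y^2\phi(y).
$$
The first coefficient gives $g_K\lessapprox R$. The ratio $(\phi(0)-\phi(y))/(y^2\phi(y))=(e^{y^2/2}-1)/y^2$ takes different values at $y=1$ and $y=2$. The second coefficient therefore gives $|S_1-\frac13|+|S_2-\frac13|\lessapprox R$. $\square$

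## B Proof of lemmas

**Proof of Lemma 1.** If $k$ is the last index with $t_k\le T$, then $\sum_{j\le k}a_j=u_k/2\le AT/2$. The other bounds in (3) follow by summing over dyadic ranges of $t_k$.

Put $U_k=u_k+3/4$, so that $U_k\le1+t_k$. Then
$$
1-b_k\ge\frac{U_k+U_{k-1}}{2U_k}\ge\sqrt{U_{k-1}/U_k}.
$$
Thus $G_k^2\le U_k/U_0$, which gives the bounds on $G_k$ and $v$. If $t_k\ge u_k$ for all $k$, take $U_k=1+u_k$ instead. This gives $G_k^2\le1+t_k$, which is $z_k\le g_k$. $\square$

**Proof of Lemma 2.** Let $Z$ have law proportional to $\varphi_t(x-z)P(dz)$, and put $U=(Z-x)/\sqrt t$. Then $\mathbb Ee^{|U|^2/2}\le e^{D(x)-1}$, so $\mathbb E|U|^j\lesssim D(x)^{j/2}$. The entries of $t^{j/2}\nabla^jq/q$ are expectations of Hermite polynomials of degree $j$ in $U$. This bounds them, and the chain rule bounds the derivatives of $\log q$.

Write $\hat s_t=\tilde\psi(\log(\hat p_t/\eta_t))\nabla\log\hat p_t$ with $\tilde\psi=\psi\circ\exp$. The function $\tilde\psi$ has bounded derivatives, and $D\lesssim\log n$ on the support of $\hat s_t$. This proves the norm bounds in (4). Finally, as Cai and Li observed,
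$$
\nabla\hat s_t=\tilde\psi\,\frac{\operatorname{Cov}(U)-I}t+\tilde\psi'\,\nabla\log\hat p_t\,(\nabla\log\hat p_t)^\top\succeq-\frac It.\qquad\square
$$

**Proof of Lemma 3.** Each entry of $t^{j/2}\nabla^j\varphi_t(x-X_i)$ is $O(t^{-d/2})$, and its square is $O(t^{-d/2}\varphi_t(x-X_i))$. Bernstein's inequality gives (5) at a fixed $(t,x)$, with failure probability any prescribed power of $1/n$. The kernels and their derivatives have Lipschitz constants $n^{O(1)}$ in $(t,x)$, and $\eta_t\ge n^{-O(1)}$. A net of polynomial size therefore makes (5) uniform.

For (6), put $\varepsilon=\sqrt{\eta_t/p_t(x)}$. Suppose first that $\varepsilon$ is below a small constant. Then the threshold is inactive and $e_t=\nabla\log(1+\theta)$, where $\theta=(\hat p_t-p_t)/p_t$. By (5) and Lemma 2, $|\theta|\le1/2$ and $t^{j/2}\|\nabla^j\theta\|\lessapprox\varepsilon$ for $j\le3$. This gives (6).

For larger $\varepsilon$, bound $\hat s_t$ and $s_t$ separately by Lemma 2. This suffices because $D(x)=1+\log(n\varepsilon^2/\log n)$ satisfies $D^{3/2}\lessapprox\varepsilon$.

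In the range of (7), the weights $e^{-|x-X_i|^2/(2t)}\in[0,1]$ have mean $\gtrsim1$, so the threshold is inactive. Then $te_t(x)$ is the difference between the empirical and population means of $X$ under these weights. Their numerators and denominators are averages of uniformly subgaussian variables. They concentrate at rate $\widetilde O(n^{-1/2})$, uniformly by the same net argument. $\square$

**Proof of Lemma 4.** Nonnegativity and Taylor's formula give, for every $y>0$,
$$
0\le q-y|\nabla q|+\tfrac12y^2\|\nabla^2q\|+O(y^\beta).
$$
Taking $y=(\|\nabla^2q\|/q+q^{-2/\beta})^{-1/2}$ shows that $|\nabla q|^2/q^2\lesssim\|\nabla^2q\|/q+q^{-2/\beta}$. The integrand is therefore $\lesssim1+\|\nabla^2q\|^{\beta/2}q^{1-\beta/2}$.

The norm of a Hessian is controlled by the second derivatives in finitely many fixed directions. By Fubini's theorem, it suffices to show that
$$
\int_{f\ge1/n}|f''|^{\beta/2}f^{1-\beta/2}\lessapprox1
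$$
over an interval of length $\widetilde O(1)$, for a univariate $f\ge0$ with $\|f\|_{C^\beta}\lesssim1$.

Where $|f''|\le f^{1-2/\beta}$, this integrand is at most one. The rest of the domain is covered by $O(\log^2n)$ sets
$$
E_{\lambda,\varrho}=\{\lambda^\beta\le f<(2\lambda)^\beta,\ \ \varrho^{\beta-2}\le|f''|<(2\varrho)^{\beta-2}\},
$$
with dyadic $n^{-1/\beta}\lesssim\lambda\lesssim\varrho\lesssim1$. On $E_{\lambda,\varrho}$ the integrand is $\asymp(\varrho/\lambda)^{\beta(\beta-2)/2}$.

Split the line into intervals of length $c\varrho$, with $c$ small. On any such interval that meets $E_{\lambda,\varrho}$, the function $f''$ has constant sign and $|f''|\ge\varrho^{\beta-2}/2$. So the set $\{0\le f<(2\lambda)^\beta\}$ occupies length
$$
\lesssim(\lambda^\beta/\varrho^{\beta-2})^{1/2}=\varrho(\lambda/\varrho)^{\beta/2}
$$
in that interval. Hence $|E_{\lambda,\varrho}|\lessapprox(\lambda/\varrho)^{\beta/2}$. The contribution of this set is $\lessapprox(\lambda/\varrho)^{\beta(3-\beta)/2}\lesssim1$, because $\beta\le3$. $\square$
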